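# Inverses, Regression and Determinants in the Multi-Pass Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much memory extra passes can save in exact linear algebra on a streamed $n\times n$ matrix. A direct reduction from communication complexity can never show that $p$ passes need more than a $1/p$ fraction of the input size. We show that for inversion over a finite field, the true fraction is $1/\sqrt p$.

Algorithms are randomized. They print the entries of their answer on a write-only tape, each entry whole, in any order. Our lower bounds hold for row-wise streams. Our upper bounds hold for turnstile updates and count all working memory, but do not bound running time. Integer inputs have $O(\log n)$-bit entries.

1. (Inverse) Over every finite field $\mathbb F_q$, and for every $p\le n^2$, computing $A^{-1}$ in $p$ passes takes
$$\Theta\big(n^2\log q/\sqrt p\big)$$
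bits. We also give the tight bound for $A^{-1}B$, where $B$ has any number $k\le n$ of columns. The lower bound carries over to exact inverses of integer matrices, and to straight-line programs in real arithmetic.

2. (Linear Regression) For a nonsingular integer system, any relative-error guarantee on the residual forces the exact solution. For $p\le n^2$, printing that solution takes $\Omega(n^2\log n/\sqrt p)$ bits, and $O(n^2\log n/p^{1/3})$ bits suffice.

3. (Determinant) For $p\le n^2$, the exact determinant of any integer matrix can be found with $O(n^2\log^{3/2}n/\sqrt p)$ bits, whatever its condition number.

The main tool is a strong direct product theorem for the entries of an inverse, in two-party communication over a finite field.

## 1 Introduction

Muthukrishnan [Mut05] asked for the streaming complexity of the basic matrix computations, among them inverses and determinants. Sarlós [Sar06] asked which lower bounds hold for pass-efficient regression. Clarkson and Woodruff [CW09] largely settled these questions for a single pass. They showed that testing invertibility, estimating a determinant and solving a square system each take quadratic memory. In one pass, little can be done beyond storing the matrix.

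This leaves the question of what further passes are worth. The usual method splits the stream between two players, who simulate a $p$-pass algorithm by exchanging its memory $2p$ times. A player can always send their entire input, so this method cannot prove more than about $n^2/p$. For multiplying two matrices that bound is the truth, since the product can be computed one block of columns at a time.

Inversion and multiplication have the same asymptotic arithmetic cost, so one might expect them to behave alike in a stream. They do not. To cut the memory for inversion by a factor of $m$, one needs $\Theta(m^2)$ passes. We prove that an algorithm which has worked through one block of columns of the inverse must essentially start again for the next block, whatever it has chosen to remember.

We then turn to integer matrices, where exact answers have about $n\log n$ bits per entry. There a single right-hand side already forces $\Omega(m^2)$ passes. On the other hand, the length of the numbers does not prevent saving memory. A number of passes polynomial in $m$ and $\log n$ suffices for exact solutions and determinants.

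### 1.1 Results and Related Work

The model is specified in §1.4. Our first problem includes inversion as the case $B=I$.

**Problem 1.1.** Inverse. *Given an invertible $n\times n$ matrix $A$ and an $n\times k$ matrix $B$, with $1\le k\le n$, print all entries of $A^{-1}B$.*

Theorems 2.2 and 2.7 show that over $\mathbb F_q$, for $1\le p\le nk$, the space needed by a $p$-pass algorithm is
$$\Theta\left(\Big(\frac{n^2}{p}+n\sqrt{\frac{nk}{p}}\Big)\log q\right)$$
bits. The constants are absolute. The upper bound is the block Wiedemann method [Wie86, Cop94, Vil97], for which we include a short analysis. The contribution is the lower bound.

The best earlier lower bound that we know in this range is the first term. It comes from the communication bounds of Sun and Wang [SW12] and of Li, Sun, Wang and Woodruff [LSWW14]. Abrahamson [Abr91] proved that time multiplied by space is $\Omega(n^4)$ for inversion, when each step reads one entry. A pass reads $n^2$ entries, so this again gives $n^2/p$. Tradeoffs between communication and space were introduced by Lam, Tiwari and Tompa [LTT92], and proved for general protocols by Beame, Tompa and Yan [BTY94]. Those results concern bilinear maps such as convolution and matrix product. We explain in §1.2 why their method does not give our bound.

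Corollary 2.8 transfers the lower bound to integer matrices. Corollary 2.9 transfers it to straight-line programs over the reals, where block conjugate gradients attains it.

The second problem is the square case of the regression problem of [CW09].

**Problem 1.2.** Linear Regression. *Given a nonsingular $n\times n$ integer matrix $A$, an integer vector $y$, and $\epsilon\ge0$, print the entries of a vector $x$ with $\|Ax-y\|\le(1+\epsilon)\min_{x'}\|Ax'-y\|$.*

The minimum is zero, so $x=A^{-1}y$. For one pass, [CW09, Theorem 3.14] uses such instances to prove a bound of $\Omega(n^2\log n)$. Theorem 3.5 gives $\Omega(n^2\log n/\sqrt p)$ for $p\le n^2$, even for triangular $A$. Theorem 3.4 gives an upper bound of $O(n^2\log n/p^{1/3})$ for $p\le n^3$.

**Problem 1.3.** Determinant. *Given an $n\times n$ integer matrix $A$, print $\det A$.*

Theorem 4.1 gives an upper bound of $O(n^2\log^{3/2}n/\sqrt p)$ for $p\le n^2$.

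The closest work on the last two problems is that of Liu, Nguyen and Yang [LNY25]. They compute determinants, and entrywise approximate solutions, with $O(n\log n)$ bits and about $n^2$ matrix-vector products. Combining their use of Chinese remaindering with block methods gives about $n^3/p$ bits for the determinant. This saves nothing until $p$ exceeds $n$. Our bounds are subquadratic by a polynomial factor for $p=n^\gamma$, for every fixed $\gamma>0$. Eberly et al. [EGG+06] combine block methods with Dixon's lifting [Dix82], and use about $n$ lifting steps. Kelner [Kel26] recently gave a fast approximate solver based on lifting, with cost logarithmic in the condition number. That solver perturbs the matrix, whereas ours must return exact answers for matrices whose condition number may be exponential.

| Space in bits | Model | Range | Theorem |
|---|---|---|---|
| **Inverse** | | | |
| $\Theta((n^2/p+n\s#{}\sqrt{nk/p})\log q)$ | $\mathbb F_q$, turnstile or row-wise | $p\le nk$ | 2.2, 2.7 |
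| $\Omega((n^2/p+n\sqrt{nk/p})\log n)$ | integer, row-wise | $p\le nk$ | 2.8 |
| **Regression** | | | |
| $O(n^2\log n/p^{1/3})$ | integer, turnstile | $p\le n^3$ | 3.4 |
| $\Omega(n^2\log n/\sqrt p)$ | integer, row-wise | $p\le n^2$ | 3.5 |
| **Determinant** | | | |
| $O(n^2\log^{3/2}n/\sqrt p)$ | integer, turnstile | $p\le n^2$ | 4.1 |

Figure 1: Bounds for $p$ passes. All answers are exact.

Only the finite-field bound in the table is shown to be tight. For Determinant, the lower bound remains $\Omega(n^2\log n/p)$ [SW12]. We do not prove a lower bound for approximating a real inverse to accuracy $1/\mathrm{poly}(n)$.

### 1.2 Techniques for the Lower Bounds

We use the framework of Borodin and Cook [BC82], in the communication form of [BTY94]. Divide the passes into phases, each costing a small constant fraction of the input size in communication. Guess the memory at the start of a phase. It then suffices to show that a protocol of this cost produces $K$ correct entries with probability exponentially small in $K$.

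For bilinear maps this is proved one rectangle at a time, by showing that the outputs are unpredictable on every large rectangle. For inverses that statement is false. If $A=X+Y$, a proposed column $w$ of $A^{-1}$ is certified by the two vectors $Xw$ and $Yw$. So there are very large rectangles on which whole columns of the inverse are fixed. We must show that a protocol is unlikely to *reach* one of them.

We plant a matrix $\Sigma$ as a Schur complement of $A$, by adding to it a sum of random rank-one matrices. Each rank-one summand damps a Fourier character of rank $j$ by exactly $q^{-j}$. The acceptance probability of a protocol after $r$ summands is therefore a polynomial in $q^{-r}$, and it is bounded for every $r$. Interpolation bounds each coefficient. The damping then outweighs the number of characters that can depend on $\Sigma$.

The outcome is that the transcript at most doubles the chance of guessing anything about $\Sigma$, however small that chance was. In the language of [IWK20], its maximal leakage is at most one bit. Polynomials at geometric nodes appear in the work of Sherstov and Storozhenko on approximate rank [SS24]. Klauck, Špalek and de Wolf [KSW07] used the polynomial method for direct product theorems and the resulting tradeoffs.

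For regression a rectangle bound does work. We build a triangular system in which the digits of each solution entry are bilinear forms in the players' inputs, and almost all combinations of these forms have high rank.

### 1.3 Notation and Terminology

We write $[n]=\{1,\dots,n\}$ and $\mathbb F=\mathbb F_q$. Norms are Euclidean for vectors and spectral for matrices. A *sign matrix* has independent uniform $\pm1$ entries. Asymptotic statements assume that $n$ exceeds a constant.

Fix a nontrivial additive character $\psi$ of $\mathbb F$. A function on $\mathbb F^{h\times h}$ has the Fourier expansion
$$f(A)=\sum_\Gamma\hat f(\Gamma)\,\psi(\operatorname{tr}\Gamma^TA).$$
Let $f^{=j}$ be the part of this sum with $\operatorname{rank}\Gamma=j$.

We use the bounds $\prod_{l\ge1}(1-2^{-l})>1/4$ and $\prod_{l\ge0}(1+2^{-l})<5$. The first shows that a uniform square matrix over $\mathbb F$ is invertible with probability more than $1/4$.

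### 1.4 The Model and Bit Complexity

In a *turnstile* stream, each item adds a value to one entry of the input. In a *row-wise* stream, the rows arrive in order, each with its right-hand side. For integer inputs, all entries, updates and partial sums have $O(\log n)$ bits.

An algorithm prints pairs (position, value) on a write-only tape, each pair in one step. The order may depend on the input. It succeeds if every required position is printed and every printed value is right. It must succeed with probability at least $2/3$ on each valid input, and respect its pass and space limits on all inputs.

In the lower bounds, an algorithm with $s\log_2q$ bits has at most $q^s$ states. Its transitions may depend arbitrarily on the time and on a free random string. In the upper bounds we count all stored random bits and all workspace, including that used between passes. Some steps between passes use exhaustive search, and so take exponential time.

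### 1.5 Communication Complexity

Give Alice an initial segment of the rows and Bob the rest. A *rectangle* is a product of a set of Alice's inputs and a set of Bob's inputs.

Fix a deterministic algorithm with $q^s$ states, a *phase* of at most $g$ consecutive passes, and a state from which to start the phase. The *transcript* consists of the at most $2g$ states at which control changes hands. We append to it, for each player, a summary of what is printed while that player has control. Once the states are fixed, each remaining condition involves only one player's input. So the inputs with a given transcript form a rectangle, and these rectangles partition the inputs.

## 2 Inverses

### 2.1 Upper Bounds

One pass multiplies $A$ by any stored block of vectors. The algorithms in this subsection access $A$ only in this way.

Fix a block size $1\le b\le n$ and a matrix $B_0\in\mathbb F^{n\times b}$. Let $t=\lceil(n+3)/b\rceil$. Choose $U\in\mathbb F^{n\times b}$ and $V\in\mathbb F^{n\times(2b+4)}$ uniformly, and put $W=[B_0,U]$. Define
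$$\mathcal K=[W,AW,\dots,A^{t-1}W],\qquad \mathcal O=[V,A^TV,\dots,(A^T)^{t-1}V]^T.$$
Let $\mathcal W$ be the smallest $A$-invariant subspace containing the columns of $W$.

**Lemma 2.1.** *With probability at least $1-1/q$, the columns of $\mathcal K$ span $\mathcal W$, and $\mathcal O$ is injective on $\mathcal W$.*

*Proof.* Call the dimension of $\operatorname{span}\{x,Ax,A^2x,\dots\}$ the degree of $x$ under $A$.

A vector of degree at least $t$ under $A^T$ is orthogonal to $U,AU,\dots,A^{t-1}U$ with probability $q^{-bt}$. So, except with probability $q^{n-bt}\le q^{-3}$, every vector orthogonal to the columns of $\mathcal K$ has degree below $t$. Such a vector is orthogonal to $A^jW$ for every $j$. This proves the first claim.

A vector $x$ of degree $e$ under $A$ has $\mathcal Ox=0$ with probability $q^{-(2b+4)\min(e,t)}$. Vectors with $e\ge t$ contribute at most $q^{-3}$ to a union bound. For a monic polynomial $f$ of degree $e$, the kernel of $f(A)$ on $\mathcal W$ has the same dimension as $\mathcal W/f(A)\mathcal W$, which is at most $2be$. Hence at most $q^{(2b+1)e}$ vectors of $\mathcal W$ have degree $e$. The remaining nonzero vectors contribute at most $\sum_{e\ge1}q^{-3e}\le2q^{-3}$.

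The total failure probability is at most $4q^{-3}\le1/q$. ∎

The blocks of $\mathcal O\mathcal K$ and $\mathcal OA\mathcal K$ are the matrices $V^TA^iW$ for $i<2t$. They can be found in $O(n/b)$ passes, and together occupy $O(tb^2)=O(nb)$ field elements.

**Theorem 2.2.** *For $1\le b\le n$, Problem 1.1 over $\mathbb F_q$ can be solved with $O(nb\log q)$ bits and $O((n/b)\lceil k/b\rceil)$ passes. So for $p\le nk$ there is a $p$-pass algorithm using $O((n^2/p+n\sqrt{nk/p})\log q)$ bits.*

*Proof.* Process $B$ in batches $B_0$ of $b$ columns. For each column $y$ of $B_0$, search for a vector $c$ with $\mathcal OA\mathcal Kc=\mathcal Oy$. The stored blocks determine this system, and $c$ has $O(n)$ entries.

Suppose the conclusion of Lemma 2.1 holds. A solution exists because $A\mathcal W=\mathcal W$. Every solution has $A\mathcal Kc=y$, by injectivity. Horner's rule computes all $b$ vectors $\mathcal Kc$ in $t$ more passes. One further pass checks them. If the check fails, repeat the batch with fresh randomness.

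A batch needs at most two attempts in expectation. By Markov's inequality, $6\lceil k/b\rceil$ attempts in total suffice with probability $2/3$.

For the last claim take $b=\lceil C(n/p+\sqrt{nk/p})\rceil$ for a large constant $C$. If this exceeds $n$, store the input. ∎

**Corollary 2.3.** *The determinant of a matrix over $\mathbb F_q$ can be found with $O(nb\log q)$ bits and $O(n/b)$ passes, with failure probability $O(n^2/q)$.*

*Proof.* Let $\Delta$ be a uniform invertible diagonal matrix. Form $\mathcal O$ and $\mathcal K$ for $\Delta A$, with $B_0=0$. Search for a nonzero $n\times n$ minor of $\mathcal O\mathcal K$. The corresponding minor of $\mathcal O\Delta A\mathcal K$, divided by this one, equals $\det(\Delta A)$. If there is no such minor, answer $0$. Minors can be evaluated within the space bound by elimination with recomputation, or by any polylogarithmic-register determinant algorithm [Ber84].

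The answer is always right for singular $A$. For invertible $A$, the minimal polynomial of $\Delta A$ has degree $n$ with probability $1-O(n^2/q)$ [CEK+02]. In that case the first column of $U$ is a cyclic vector with probability at least $1-n/q$, by the Schwartz–Zippel lemma. Then $\mathcal W=\mathbb F^n$, and Lemma 2.1 shows that $\mathcal O\mathcal K$ has rank $n$. ∎

### 2.2 Lower Bounds for Inverses

Let $a\ge10$ and $h\ge10a$. For $\Sigma\in\mathbb F^{a\times a}$, let $\bar\Sigma$ be the $h\times h$ matrix with $\Sigma$ in its top left corner and zeros elsewhere. Choose
$$X\in\mathbb F^{h\times h},\qquad U\in\mathbb F^{h\times(h-a)},\qquad V\in\mathbb F^{(h-a)\times h}$$
independently and uniformly, and put $Y=\bar\Sigma+UV-X$. Let $\mathcal D_\Sigma$ be the distribution of $(X,Y)$.

**Theorem 2.4.** *For every partition of $\mathbb F^{h\times h}\times\mathbb F^{h\times h}$ into at most $q^{9a^2}$ rectangles $R$,*
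$$\sum_R\max_\Sigma\mathcal D_\Sigma(R)\le1+640\,q^{-a}\le2.$$

The proof rests on the following lemma.

**Lemma 2.5.** *Let $d\ge1$, and let $F(x)=\sum_jc_jx^j$ be a polynomial with $\sum_j|c_j|\le q^{d^2}$. If $|F(q^{-r})|\le1$ for $r=d,\dots,2d$, then $|c_j|\le320\,q^{2dj}$ for all $j$.*

*Proof.* For $j>d$ this follows from the hypothesis on the sum. Let $T(z)=\sum_{j\le d}c_j(q^{-2d}z)^j$. For $0\le i\le d$ we have $q^{i-2d}\le q^{-d}$, so
$$|T(q^i)|\le1+q^{d^2}q^{-d(d+1)}\le2.$$
When $|z|=1$, the Lagrange basis polynomial for the node $q^i$ has modulus
$$\prod_{l\ne i}\frac{|z-q^l|}{|q^i-q^l|}\le\prod_{l<i}q^{l-i}\,\frac{1+q^{-l}}{1-q^{l-i}}\ \prod_{l>i}\frac{1+q^{-l}}{1-q^{i-l}}\le2^{-i}\cdot5\cdot16.$$
Summing over $i$ gives $|T|\le320$ on the unit circle. Cauchy's estimate bounds each coefficient of $T$ by $320$. ∎

*Proof of Theorem 2.4.* For $R=\mathcal X\times\mathcal Y$, let
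$$f_R(A)=\Pr_X[(X,A-X)\in R].$$
These functions are nonnegative and sum to $1$. Each is a convolution, with $\hat f_R=\hat1_{\mathcal X}\hat1_{\mathcal Y}$. So $\sum_\Gamma|\hat f_R(\Gamma)|\le1$, by Cauchy–Schwarz and Parseval.

Let $U_r\in\mathbb F^{h\times r}$ and $V_r\in\mathbb F^{r\times h}$ be uniform. Averaging over $V_r$ first gives
$$\mathbf E\,\psi(\operatorname{tr}\Gamma^TU_rV_r)=\Pr[\Gamma^TU_r=0]=q^{-r\operatorname{rank}\Gamma}.$$
Therefore, for every matrix $A$ and every $r$,
$$\mathbf E\,f_R(A+U_rV_r)=\sum_jq^{-rj}f_R^{=j}(A).\tag{1}$$

Fix $A$ and $j$. Choose complex numbers $\theta_R$ of modulus one with $\theta_Rf_R^{=j}(A)=|f_R^{=j}(A)|$, and let
$$F(x)=\sum_lx^l\sum_R\theta_Rf_R^{=l}(A).$$
The absolute values of its coefficients sum to at most $q^{9a^2}$. Since $|\sum_R\theta_Rf_R|\le1$ everywhere, (1) gives $|F(q^{-r})|\le1$ for all $r$. Lemma 2.5, with $d=3a$, yields
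$$\sum_R|f_R^{=j}(A)|\le320\,q^{6aj}.\tag{2}$$

Now regard $f_R^{=j}(\bar\Sigma)$ as a function of $\Sigma$. Its frequencies are corners of matrices of rank $j$. They are $a\times a$ matrices of rank at most $j$, and there are at most $q^{2aj}$ of these. Each Fourier coefficient is bounded by the mean absolute value of the function. So, for uniform $\Sigma'$,
$$\max_\Sigma|f_R^{=j}(\bar\Sigma)|\le q^{2aj}\,\mathbf E_{\Sigma'}|f_R^{=j}(\bar\Sigma')|.$$
Summing over $R$ and using (2),
$$\sum_R\max_\Sigma|f_R^{=j}(\bar\Sigma)|\le320\,q^{8aj}.$$

Finally, $\mathcal D_\Sigma(R)$ is the left side of (1) with $A=\bar\Sigma$ and $r=h-a\ge9a$. The terms with $j=0$ are constants that sum to $1$. Hence
$$\sum_R\max_\Sigma\mathcal D_\Sigma(R)\le1+320\sum_{j\ge1}q^{-aj}\le1+640\,q^{-a}.\qquad∎$$

Let $\mathcal D$ be the distribution obtained by choosing $\Sigma$ uniformly among invertible matrices, and then sampling from $\mathcal D_\Sigma$.

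**Corollary 2.6.** *Suppose each rectangle of a partition as in Theorem 2.4 either abstains, or names values for at least $K$ entries of $\Sigma^{-1}$. The positions may depend on the rectangle. Under $\mathcal D$, the probability that values are named and are all correct is at most $8q^{-K}$.*

*Proof.* The matrix $\Sigma^{-1}$ is uniform among invertible matrices. So it agrees with a fixed list of $K$ entries with probability at most $4q^{-K}$. Rectangle $R$ thus contributes at most $4q^{-K}\max_\Sigma\mathcal D_\Sigma(R)$. ∎

**Theorem 2.7.** *Let $s\ge\log_2n$. Suppose a $p$-pass algorithm with $s\log_2q$ bits solves Problem 1.1 over $\mathbb F_q$ on row-wise streams, with $B$ equal to the first $k$ columns of $I$. Then*
$$p=\Omega\left(\frac{n^2}{s}\Big(1+\frac{nk}{s}\Big)\right).$$
*In particular, for $p\le nk$ every $p$-pass algorithm uses $\Omega((n^2/p+n\sqrt{nk/p})\log q)$ bits.*

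*Proof.* We may assume $n=2h$, since an odd dimension is reached by adding a diagonal $1$. Put $a=\lfloor h/10\rfloor$ and $k'=\min(k,a)$. If $s>a^2$ the claim says only that $p=\Omega(1)$, so assume $s\le a^2$.

*The hard instance.* Fix invertible $h\times h$ matrices $C$ and $E$. Identity matrices will do here, and other choices are used in Corollary 2.9. Draw $(X,Y)$ from $\mathcal D$, and let
$$A=\begin{pmatrix}X&C\\-EC^{-1}Y&E\end{pmatrix}.$$
Alice holds the first $h$ rows and Bob the rest. The Schur complement of $E$ in $A$ is $X+Y$.

Let $U_2$ be the last $h-a$ rows of $U$, and $V_2$ the last $h-a$ columns of $V$. Let $U_1$ and $V_1$ be the remaining parts. With probability at least $1/16$, both $U_2$ and $V_2$ are invertible. The Schur complement of the block $U_2V_2$ in $X+Y$ is then
$$\Sigma+U_1V_1-U_1V_2(U_2V_2)^{-1}U_2V_1=\Sigma.$$
In this case $A$ is invertible, and the top left $a\times a$ corner of $A^{-1}$ is $\Sigma^{-1}$.

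Call a run *good* if it prints every position in $[a]\times[k']$, and all values printed there agree with $\Sigma^{-1}$. A run is good with probability at least $1/24$. Fix the algorithm's random string so that this still holds. The rest of the proof uses only this property.

*Dividing the passes.* Let $g=\lfloor5a^2/(2s)\rfloor\ge a^2/s$. Divide the passes into $\Phi=\lceil p/g\rceil$ phases. Fix a phase and a starting state. Each player's summary records, for each position in $[a]\times[k']$, the first value that this player printed there, if any. The number of transcripts is at most
$$q^{2gs}(q+1)^{2a^2}\le q^{9a^2}.$$
By Corollary 2.6, the probability that the summaries cover $K$ positions and are correct is at most $8q^{-K}$.

If $\Phi=1$, there is only one starting state, and we would get $1/24\le8q^{-a}$. This is false, so $\Phi\ge2$.

In a good run, some phase prints at least $K=\lceil ak'/\Phi\rceil$ distinct positions. A union bound over phases and starting states gives
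$$1/24\le\Phi\,q^s\cdot8q^{-K}.$$
If $\Phi\le n^2$, this implies $K\le s+\log_2(192n^2)\le4s$, and so $\Phi\ge ak'/(4s)$. The same inequality is immediate if $\Phi>n^2$. Therefore
$$p>(\Phi-1)g\ge\frac{\Phi g}2\ge\frac{a^2}{2s}\max\Big(2,\frac{ak'}{4s}\Big).$$
Since $a=\Omega(n)$ and $k'=\Omega(k)$, this is the first claim. The second follows by solving for $s$, after padding the memory so that $s\ge\log_2n$. ∎

The union bound covers every possible starting state. So when $nk$ exceeds a large constant times $s$, the theorem holds even if the initial memory is an arbitrary function of $A$. No preconditioner of that size avoids it.

### 2.3 Integer and Real Matrices

**Corollary 2.8.** *For $p\le nk$, a $p$-pass algorithm that solves Problem 1.1 exactly for row-wise integer matrices with entries in $[0,2n]$ uses $\Omega((n^2/p+n\sqrt{nk/p})\log n)$ bits.*

*Proof.* Take a prime $q\in[n,2n]$, and lift a matrix over $\mathbb F_q$ to one with entries in $\{0,\dots,q-1\}$. If the first is invertible, then the determinant of the second is prime to $q$. Each printed rational number reduces modulo $q$ to the required entry. Apply Theorem 2.7. ∎

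A *straight-line streaming program* has $s$ real registers and a fixed list of instructions. It reads the entries in row order $p$ times, and may use real constants and the four arithmetic operations. It inverts matrices if its outputs equal the entries of $A^{-1}$ as rational functions. It may divide by zero on special inputs.

**Corollary 2.9.** *For even $n$ and $s\ge\log_2n$, a straight-line streaming program that inverts $n\times n$ matrices makes $\Omega(n^4/s^2)$ passes.*

*Proof.* Write each intermediate value as a formal quotient of polynomials, without cancellation. Let $\Delta\ne0$ be the product of $\det A$, all denominators, and the numerators of all divisors. Take the ring generated by the program's constants and the inverse of one nonzero coefficient of $\Delta$. It is a finitely generated $\mathbb Z$-algebra, so its quotient by a maximal ideal is a finite field. Over every extension $\mathbb F_q$ of that field, the program has $q^s$ states and is correct wherever the nonzero polynomial $\Delta$ does not vanish.

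For large $q$, choose invertible $C$ and $E$ so that $\Delta$, restricted to the matrices in the proof of Theorem 2.7, is a nonzero polynomial in $(X,Y)$. Every matrix with invertible lower right $(h-a)\times(h-a)$ block has the form $\bar\Sigma+UV$. So $\Delta$ remains nonzero as a polynomial in $(X,\Sigma,U,V)$. By the Schwartz–Zippel lemma, the probability of a good run tends to $1$ as $q$ grows. The proof of Theorem 2.7 now applies with $k=n$. ∎

For $b$ dividing $n$, block conjugate gradients [OLe80] on a generic $A^TA$ uses $O(nb)$ registers, and finds $b$ columns of its inverse in $O(n/b)$ passes. Multiplying by $A$ gives $b$ rows of $A^{-1}$. Repeating this $n/b$ times attains the bound.

## 3 Regression

### 3.1 Upper Bounds

Fix $1\le b\le n$ and let $m=\lceil n/b\rceil$. An entry of $A^{-1}y$ has $O(n\log n)$ bits, so Dixon's method normally takes about $n$ lifting steps. We lift $O(b)$ vectors together for only $O(m)$ steps, and recover a *matrix* of denominators with short entries.

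This is an integer analogue of Lemma 2.1. The recovery of a lattice of relations from several short samples follows the idea of the post-processing in Regev's factoring algorithm [Reg23].

The first step removes very small singular values. As in [CW09, Lemma 4.1], an integer matrix cannot have many of them.

**Lemma 3.1.** *Let $A$ be a nonsingular integer matrix with entries of size $n^{O(1)}$. Let $S$ be an $n\times cb$ sign matrix, for a large constant $c$. With probability at least $0.99$, the matrix $P=A^TA+SS^T$ has $\|P^{-1}\|\le n^{O(m)}$.*

*Proof.* Take $\nu=n^{O(1)}$ with $\nu\ge\max(2,\|A\|)$, and let $\tau=\nu^{-m}$. The singular values of $A$ have product at least $1$, so fewer than $b$ of them are below $\tau$. Let $\mathcal T$ be the span of the corresponding right singular vectors.

A sign matrix with $cb$ columns, scaled by $(cb)^{-1/2}$, preserves squared lengths on a fixed $b$-dimensional subspace within a factor of two, with probability $0.99$ [CW09, Lemma 3.4]. In particular $\|S^Tu\|\ge\|u\|$ for all $u\in\mathcal T$.

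Write $x=u+v$ with $u\in\mathcal T$ and $v\perp\mathcal T$, and let $\mu^2=x^TPx$. Then $\|v\|\le\|Ax\|/\tau\le\mu/\tau$, and $\|u\|\le\|S^Tu\|\le\mu+\|S\|\|v\|$. Thus $\|x\|\le n^{O(m)}\mu$. ∎

Fix such a $P$, and let $G=\mathbb Z^n/P\mathbb Z^n$. This group has order $\det P\le N$, for a known bound $N=n^{O(n)}$.

Let $B$ be an integer matrix with $n$ rows, $O(b)$ columns and entries of size $n^{O(1)}$. Let $U$ have $b+10$ columns, and let $w$ be the number of columns of $W=[B,U]$. Let $V$ have $w+10$ columns. The entries of $U$ and $V$ are uniform in $\{0,\dots,T-1\}$, for a large enough $T=n^{O(1)}$. Define
$$\Lambda=\{z\in\mathbb Z^w:Wz\in P\mathbb Z^n\},\qquad D=[\mathbb Z^w:\Lambda].$$
Thus $D$ is the order of the subgroup $G_W\le G$ generated by the columns of $W$.

**Lemma 3.2.** *There are $\beta,\beta',\beta''\le n^{O(m)}$ such that for every integer $Q\ge\beta''$ prime to $\det P$, the following hold together with probability at least $0.99$.*

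1. *The lattice $\Lambda$ has a basis with entries bounded by $\beta$.*
2. *An integer vector $z$ with $\|z\|_\infty\le\beta$ lies in $\Lambda$ if and only if every entry of $V^TP^{-1}Wz$ is congruent modulo $Q$ to an integer in $[-\beta',\beta']$.*
3. *Every prime $\pi$ dividing $(\det P)/D$ satisfies $\pi^b\mid D$.*

*Proof.* Let $\gamma$ bound the entries of $P$. As $x$ ranges over one coset of $P\mathbb Z^n$, the sets $x+P[0,1)^n$ are disjoint and have volume $|G|$. So a coset has at most $(T+2n\gamma)^n/|G|$ points in $\{0,\dots,T-1\}^n$. There are $O(n)$ random columns. For large enough $T$, the joint distribution of their classes is therefore pointwise at most twice the uniform distribution.

The bad events below depend only on these classes. We show that they have total probability at most $0.004$ for uniform classes. Put $\eta=\frac13(1000N)^{-1/b}\ge n^{-O(m)}$.

(1) A character $G\to\mathbb R/\mathbb Z$ of order $e\ge1/\eta$ maps a uniform element to within $\eta$ of zero with probability at most $(2\eta e+1)/e\le3\eta$. So, except with probability $N(3\eta)^b=0.001$, no such character does this for all columns of $U$.

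Let $\xi$ lie in the dual lattice $\Lambda^*$, with $\|\xi\|\le\eta$. It defines a character of $G_W$ taking the $i$th column of $W$ to $\xi_i$. Extend this character to $G$. The extension has order $e<1/\eta$. Each $\xi_i$ is then a multiple of $1/e$ of size less than $1/e$, so $\xi=0$.

Banaszczyk's inequality for successive minima, $\lambda_w(\Lambda)\lambda_1(\Lambda^*)\le w$ [Ban93], gives $\lambda_w(\Lambda)\le w/\eta$. Every lattice of rank $w$ has a basis of vectors of length at most $w\lambda_w$ [MG02, Chapter 7]. Take $\beta=w^2/\eta$.

(2) Let $\beta'\le n^{O(m)}$ bound the real entries of $V^TP^{-1}Wz$ for all $\|z\|_\infty\le\beta$, and let $\beta''=2\beta'/\eta$. If $z\in\Lambda$, these entries are integers, and the test is passed.

Otherwise the class $g$ of $Wz$ has order $e>1$. Since $P$ is symmetric,
$$\chi_g(v)=v^TP^{-1}Wz\bmod1$$
is a character of $G$. It has order $e$ and depends only on $g$. Write $v^TP^{-1}Wz=\alpha/e$ for a column $v$ of $V$. If this is congruent modulo $Q$ to an integer $j$ with $|j|\le\beta'$, then $\alpha-je=Qi$ for an integer $i$ with $|i|\le2\beta'e/Q\le\eta e$. So
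$$\chi_g(v)\in\{Qi/e\bmod1:|i|\le\eta e\}.$$
This has probability at most $3\eta$ when $e\ge1/\eta$, and probability $1/e$ otherwise. The group $G_W$ has at most $e^w$ elements of order $e$. The probability that some nonzero $g\in G_W$ meets the condition for all columns of $V$ is thus at most
$$N(3\eta)^b+\sum_{e\ge2}e^{w}e^{-(w+10)}<0.002.$$

(3) For each prime $\pi$, let $r_\pi=\dim G/\pi G$, and fix a surjection from $G$ onto $\mathbb F_\pi^{\min(r_\pi,b)}$. The images of the columns of $U$ fail to span with probability at most $\pi^{-10}$. These probabilities sum to less than $0.001$.

Suppose the images span for every $\pi$. If $r_\pi\le b$, then $G_W+\pi G=G$, so $\pi$ does not divide $|G/G_W|$. If $r_\pi>b$, then $G_W$ maps onto $\mathbb F_\pi^b$, so $\pi^b\mid D$. ∎

**Lemma 3.3.** *With $O(nb\log n)$ bits, $O(m^2)$ passes find a basis matrix $Z$ of $\Lambda$ with entries bounded by $\beta$. After that, for any stored integer matrix $E$ with $O(b)$ columns and entries of size $n^{O(1)}$, another $O(m^2)$ passes find the integer matrix*
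$$N_E=E^TP^{-1}WZ.$$
*For up to $n$ matrices $E$, all of this succeeds, and Lemma 3.2(3) holds, with probability at least $0.98$.*

*Proof.* Choose a random prime $\ell\in[n^c,2n^c]$, for a large constant $c$. With probability $1-o(1)$ it does not divide $\det P$. Let $Q=\ell^t$, where $t$ is a large constant times $m$. Starting with $Y_0=W$, perform Dixon's iteration
$$X_i=P^{-1}Y_i\bmod\ell,\qquad Y_{i+1}=(Y_i-PX_i)/\ell,$$
with the entries of $X_i$ in $\{0,\dots,\ell-1\}$. The entries of $Y_i$ stay of size $n^{O(1)}$, and $P^{-1}W\equiv\sum_{i<t}\ell^iX_i\pmod Q$.

A product with $P$ takes two passes. Each $X_i$ takes $O(m)$ passes by the method of Theorem 2.2, with failure probability $O(1/\ell)$. We discard $X_i$ after use, and accumulate only $V^TP^{-1}W\bmod Q$. This takes $O(b^2m\log n)=O(nb\log n)$ bits.

Now search through the nonsingular $w\times w$ matrices with entries bounded by $\beta$ whose columns pass the test of Lemma 3.2(2). Keep one with the least absolute determinant. By Lemma 3.2(1), it is a basis of $\Lambda$. Each candidate occupies $O(nb\log n)$ bits, and Leibniz's formula evaluates its determinant with $O(n\log n)$ more.

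For a given $E$, repeat the lifting to accumulate $E^TP^{-1}W\bmod Q$. The entries of $N_E$ are integers of size $n^{O(m)}$, so their residues determine them when $t$ is large enough. ∎

Suppose $E$ has as many columns as $B$. Write $B=WJ$, where $J$ consists of the first columns of the $w\times w$ identity. Sylvester's determinant identity gives
$$\frac{\det(P+BE^T)}{\det P}=\det(I+N_EZ^{-1}J)=\frac{\det(Z+JN_E)}{\det Z}.\tag{3}$$
The right side can be evaluated within the same space.

**Theorem 3.4.** *For $p\le n^3$, Problem 1.2 can be solved in $p$ passes over a turnstile stream with $O(n^2\log n/p^{1/3})$ bits.*

*Proof.* Take $B=[S,A^Ty]$, $E_0=[-S,0]$ and $E_i=[-S,e_i]$, where $e_i$ is the $i$th unit vector. Then
$$\frac{\det(P+BE_i^T)}{\det(P+BE_0^T)}=\frac{\det(A^TA+A^Ty\,e_i^T)}{\det(A^TA)}=1+(A^{-1}y)_i.$$
One use of Lemma 3.3, with $E$ consisting of $S$ and $b$ unit vectors, provides $N_{E_0}$ and $b$ of the matrices $N_{E_i}$. By (3) it yields $b$ entries of the solution. All entries take $O(m^3)$ passes.

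Choose $b=\lceil Cn/p^{1/3}\rceil$, and store the input if this exceeds $n$. ∎

### 3.2 Lower Bounds for Regression

**Theorem 3.5.** *For $p\le n^2$, any $p$-pass algorithm for Problem 1.2 on row-wise streams uses $\Omega(n^2\log n/\sqrt p)$ bits. This holds for every $\epsilon$, even if $A$ is unit lower triangular and $y=e_1$.*

The convention that each entry is printed whole is essential to this proof.

Let $h=\lfloor n/4\rfloor$, and let $q$ be a prime with $h<q\le2h$. Let $J$ now be the $h\times h$ matrix with ones just below the diagonal and zeros elsewhere. For $H\in\mathbb F^{h\times h}$ and $\mathcal I\subseteq[h]$, write $H_{\mathcal I}$ for the rows of $H$ indexed by $\mathcal I$.

**Lemma 3.6.** *For $1\le K\le h/4$ there is $H\in\mathbb F^{h\times h}$ with the following property. Let $|\mathcal I|=K$, and let $\gamma_1,\dots,\gamma_h\in\mathbb F^K$ be independent and uniform. Let $\Gamma$ be the matrix with columns*
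$$\Gamma_\mu=(I-\mu J^T)^{-1}H_{\mathcal I}^T\gamma_\mu,\qquad\mu\in[h].$$
*Then $\Pr[\operatorname{rank}\Gamma\le h/32]\le q^{-Kh/2}$.*

*Proof.* Put $t=\lfloor h/(4K)\rfloor\ge h/(8K)$. Choose $H$ uniformly, with rows $\eta_i^T$. Fix $\mathcal I$, and polynomials $g_i$ of degree below $t$ that are not all zero. Some $g_i(J^T)$ has rank at least $h-t$. So
$$\sum_{i\in\mathcal I}g_i(J^T)\eta_i=0$$
holds with probability at most $q^{t-h}$. Since $2^hq^{Kt}q^{t-h}\le2^hq^{-h/2}<1$, some $H$ admits no such relation. Fix this $H$.

Let $\mathcal S_\mu$ be the column space of $(I-\mu J^T)^{-1}H_{\mathcal I}^T$. We claim that each has dimension $K$, and that any $t$ of them are independent. Suppose $\sum_{\mu\in\mathcal M}\Gamma_\mu=0$, where $|\mathcal M|\le t$. Multiplying by $\prod_{\mu\in\mathcal M}(I-\mu J^T)$ gives a relation of the above form, with
$$g_i(z)=\sum_{\mu\in\mathcal M}\gamma_{\mu,i}\prod_{\mu'\in\mathcal M\setminus\{\mu\}}(1-\mu'z).$$
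So every $g_i$ is zero. Evaluating at $z=1/\mu$ gives $\gamma_\mu=0$, which proves the claim.

Split $[h]$ into at most $8K$ groups of size at most $t$. By the claim, every subspace $\mathcal U$ satisfies
$$\sum_\mu\dim(\mathcal S_\mu\cap\mathcal U)\le8K\dim\mathcal U.$$

Let $\rho=\lfloor h/32\rfloor$. If $\operatorname{rank}\Gamma\le\rho$, then some $\rho$ columns span all the others. Fix their indices, in at most $2^h$ ways. Condition on their values, and call their span $\mathcal U$. The other columns are independent, and $\Gamma_\mu$ is uniform in $\mathcal S_\mu$. They all lie in $\mathcal U$ with probability at most
$$q^{8K\rho-K(h-\rho)}\le q^{-23Kh/32}.$$
Since $2^h\le q^{h/5}$ for $q\ge32$, the lemma follows. ∎

*Proof of Theorem 3.5.* Let the algorithm use $s\log_2q$ bits, with $s\ge1$. We may assume $s\le h^2/10^4$. Put $K=\lceil4s/h\rceil\le h/2000$, and take $H$ from Lemma 3.6.

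*The hard instance.* Let $M,N\in\mathbb F^{h\times h}$ be uniform. Regard $H$, $M$ and $N$ as integer matrices with entries in $\{0,\dots,q-1\}$, and let $Q=h^3q^3$. Consider the following system in $u,v,w,x\in\mathbb Z^h$:
$$(I-QJ)u=e_1,\qquad v-Nu=0,\qquad(I-QJ)w-Mv=0,\qquad x-Hw=0.$$
It is unit lower triangular. Pad it to order $n$ with diagonal ones. Alice holds the first $2h$ rows, which contain $N$. Bob holds the rest, which contain $M$.

The last block of the solution is $x=x(Q)$, where
$$x(z)=H(I-zJ)^{-1}MN(1,z,\dots,z^{h-1})^T.$$
The entries of $x(z)$ are polynomials with integer coefficients in $[0,Q)$. So the base-$Q$ digits of $x_i$ determine the polynomial $x_i(z)$, and hence its values modulo $q$ at $\mu=1,\dots,h$.

Over $\mathbb F$, let $N'$ be the matrix whose column $\mu$ is $N(1,\mu,\dots,\mu^{h-1})^T$. The map $N\mapsto N'$ is a bijection, since a Vandermonde matrix is invertible. In the notation of Lemma 3.6,
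$$\sum_\mu\gamma_\mu^Tx_{\mathcal I}(\mu)=\operatorname{tr}(\Gamma^TMN').\tag{4}$$

*A bound for one rectangle.* Let $R$ be a rectangle, and let $M'$ be an independent copy of $M$. Cauchy–Schwarz in the variable $N'$ gives
$$\big|\mathbf E\,1_R\,\psi(\operatorname{tr}\Gamma^TMN')\big|\le\Pr[\Gamma^T(M-M')=0]^{1/2}=q^{-h\operatorname{rank}(\Gamma)/2}.$$
Fix a set $\mathcal I$ of size $K$, and proposed values $o_\mu$ for the vectors $x_{\mathcal I}(\mu)$. The indicator that all of them are correct is
$$\mathbf E_\gamma\,\psi\Big(\sum_\mu\gamma_\mu^T(x_{\mathcal I}(\mu)-o_\mu)\Big).$$
Use (4), and separate the choices of $\gamma$ according to whether $\operatorname{rank}\Gamma\le h/32$. This gives
$$\Pr[R\text{ occurs and all values are correct}]\le\Pr[R]\,q^{-Kh/2}+q^{-h^2/64}.\tag{5}$$

*Dividing the passes.* Fix the random string so that the algorithm succeeds on at least $2/3$ of these inputs. Use phases of $g=\lfloor h^2/(400s)\rfloor$ passes. Each player's summary lists the first $K$ distinct entries of $x$ that this player printed, or all of them if there are fewer. It gives the $h$ decoded values of each. A summary has at most $2^hq^{Kh}\le q^{2Kh}$ possibilities. The number of transcripts for a given phase and starting state is thus at most
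$$q^{2gs+4Kh}\le q^{h^2/128}.$$
Summing (5) over transcripts, the probability that the summaries cover $K$ entries and are correct is at most
$$q^{-Kh/2}+q^{-h^2/128}\le2q^{-Kh/2}.$$

Suppose there are at most $h/K$ phases. Then every successful run prints $K$ distinct entries of $x$ in some phase. A union bound gives
$$2/3\le h\,q^s\cdot2q^{-Kh/2}\le2h\,q^{-h/4},$$
which is false. Hence $p\ge g\lfloor h/K\rfloor=\Omega(h^3/(sK))$.

If $s\ge h$, this says $s=\Omega(n^2/\sqrt p)$. If $s<h$, it says $s=\Omega(n^3/p)$, which implies the same bound because $p\le n^2$. ∎

## 4 Determinants

Denominators of solutions give a large divisor of the determinant, and the cofactor can be found from residues [ABM99]. Here the cofactor may have $n\log n$ bits, too many for Chinese remaindering. But Lemma 3.2(3) restricts it to a short list.

**Theorem 4.1.** *For $p\le n^2$, Problem 1.3 can be solved in $p$ passes over a turnstile stream with $O(n^2\log^{3/2}n/\sqrt p)$ bits.*

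*Proof.* Let $b=\lceil Cn\sqrt{(\log n)/p}\,\rceil$. If $b>n$, store the input. Otherwise use the notation of §3.1. Random primes below are drawn from $[n^c,2n^c]$, for a large constant $c$. Such a prime divides a fixed nonzero integer of size $n^{O(n)}$ with probability at most $1/n$.

First compute $\det A$ modulo a random prime, by Corollary 2.3. If the residue is zero, answer $0$.

Otherwise form $P$, and apply Lemma 3.3 with $B=S$ and $E=-S$. This gives $D=|\det Z|$ and, by (3), the exact ratio $(\det A)^2/\det P$. It remains to find $\det P$.

Call a positive integer a *candidate* if it is at most $N$ and equals $D$ times a product of powers of primes $\pi$ with $\pi^b\mid D$. By Lemma 3.2(3), $\det P$ is a candidate. There are at most $(\log_2D)/b=O(m\log n)$ such primes, and each exponent is at most $\log_2N$. So there are $n^{O(m\log n)}$ candidates.

Compute $\det P$ modulo $O(m\log n)$ independent random primes, again by Corollary 2.3. A wrong candidate matches each residue with probability at most $1/n$. With a large enough constant, only $\det P$ matches them all, with probability $1-o(1)$. Find it by running through the integers up to $N$, using trial division to recognize candidates.

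We now know $(\det A)^2$, and the first residue determines the sign. The total failure probability is at most $0.03+o(1)$.

The number of passes is $O(m^2\log n)$, which is at most $p$ for large $C$. The primes and residues occupy $O(m\log^2n)$ bits. Since $b\ge\sqrt{\log n}$, the total space is $O(nb\log n)$. ∎
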